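# When a worse match appears less sensitive to hidden bias: design sensitivity of covariate-adaptive randomization inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization inference corrects for propensity score discrepancies within matched sets, so it can be applied to matches that are far from exact. We ask whether such a match can be less sensitive to unobserved confounding than an exact one. For additive effects and smooth, strictly log-concave error distributions, exact pair matching never maximizes the design sensitivity of the usual M-statistics. We find the supremum over pair designs for the difference in means. With normal errors and large effects, mismatched pairs quadruple the logarithm of the design sensitivity, exact matching with any number of controls at most doubles it, and no design improves on mismatched pairs to leading order. Some of the gain is spurious. Even with the true propensity score, the covariate-adaptive sensitivity analysis can reject a true null hypothesis with probability tending to one under Rosenbaum's model. We determine the sharp correction to its parameter in pairs. After correction the gain disappears for binary outcomes and logistic errors, and persists for normal errors with large effects.

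**Keywords:** causal inference, design sensitivity, matching, propensity score, sensitivity analysis.

## 1 Introduction

### 1.1 Is the closest match the least sensitive one?

A matched observational study is commonly judged by two standards. One is the similarity of matched units on observed covariates. The other is the amount of unobserved confounding needed to explain away its conclusion, which a sensitivity analysis reports as a threshold value of a parameter $\Gamma$. In large samples this threshold approaches a limit called the design sensitivity (Rosenbaum 2004). The two standards are usually expected to agree, with the exact match as the ideal for both.

Pimentel and Huang (2024) made it possible to examine this expectation. Their covariate-adaptive test permutes treatment within each matched set with probabilities proportional to the propensity odds, and it comes with a sensitivity analysis that applies to discrepancies of any size. They list design sensitivity calculations as future work. Their study of right-heart catheterization also has a curious feature. After regression adjustment, a tight caliper match gives a threshold of 1.12, while a match with ten times the average propensity score discrepancy gives 1.19. Can a worse match be systematically less sensitive? If so, by how much, and should the larger threshold be believed?

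We show that a worse match can be less sensitive. A discrepancy in the propensity score alone leaves design sensitivity unchanged, and a discrepancy in the prognostic score alone cannot help the difference in means. Together they can help without bound as the effect grows. However, the same combination allows hidden bias of a given size to produce a threshold larger than that size. We compute the largest possible overstatement, which tells us how much of the gain is real.

Section 2 gives the framework and a formula for design sensitivity. Section 3 finds the best designs under an additive effect. Section 4 calibrates the sensitivity parameter, and Section 5 gives valid tests and compares designs after calibration. Section 6 reports numerical values, and Section 7 discusses related work and open questions. Proofs are in the appendix.

## 2 Formal framework and problem setup

### 2.1 Covariate-adaptive sensitivity analysis in matched pairs

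Each unit has potential outcomes $Y(1),Y(0)$, a binary treatment $Z$, observed covariates $X$ and an unobserved covariate $U$. Treatment is independent of the potential outcomes given $(X,U)$. Write $\lambda(x)=P(Z=1\mid X=x)$ and $\pi(x,u)=P(Z=1\mid X=x,U=u)$, both in $(0,1)$. Rosenbaum's (2002, §4) model for hidden bias of size $\Lambda$ is

$$\frac1\Lambda\le\frac{\operatorname{odds}\{\pi(x,u)\}}{\operatorname{odds}\{\pi(x,u')\}}\le\Lambda\qquad\text{for all }x,u,u'.\tag{1}$$

We use $\Lambda$ for the bias that may be present and $\Gamma$ for the value entered into the analysis. The sharp null hypothesis is $Y(1)=Y(0)$. The propensity score $\lambda$ is known throughout.

A pair design is a distribution for the covariates $(X_1,X_2)$ of a pair. We observe $K$ independent pairs. Given their covariates, the two units are independent draws from the population, conditioned on $Z_1+Z_2=1$. This model arises when candidate pairs are recruited using covariates alone and those with one treated member are kept. Like the theory of Pimentel and Huang, it excludes the dependence of the match on treatment that they call $Z$-dependence. Put

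$$\delta=\operatorname{logit}\lambda(X_1)-\operatorname{logit}\lambda(X_2),\qquad w=e^\delta,\qquad p=\frac{w}{1+w},\qquad q=1-p,$$

so that unit 1 is the treated unit with probability $p$ given the covariates.

Let $D_k$ be the treated-minus-control difference in outcomes in pair $k$. We consider M-statistics $\sum_k\psi(D_k)$ (Rosenbaum 2007), where $\psi$ is odd, nondecreasing, not identically zero and of at most linear growth. The identity gives the difference in means. Write $\psi_\pm=\max(\pm\psi,0)$, and assume $0<E\psi(D_k)^2<\infty$.

Let $o_k^+$ and $o_k^-$ be the propensity odds of the units with the higher and lower outcomes in pair $k$. The covariate-adaptive sensitivity analysis bounds the one-sided p-value by

$$\bar P_\Gamma=P\Big\{\sum_k|\psi(D_k)|I_k\ge\sum_k\psi_+(D_k)\ \Big|\ \text{data}\Big\},$$

where the $I_k$ are independent Bernoulli variables with means $b_k=\Gamma o_k^+/(\Gamma o_k^++o_k^-)$.

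### 2.2 Design sensitivity with unequal propensity scores

Define

$$S_k(\Gamma)=\psi_+(D_k)-b_k|\psi(D_k)|,\qquad m(\Gamma)=ES_k(\Gamma).\tag{2}$$

We omit $k$ when discussing one pair. Let $A_i$ and $B_i$ be the means of $\psi_+(D)$ and $\psi_-(D)$ given the covariates and given that unit $i$ is treated.

**Lemma 1.** *The function $m$ is continuous and strictly decreasing. As $K\to\infty$, $\bar P_\Gamma$ tends in probability to 0 if $m(\Gamma)>0$ and to 1 if $m(\Gamma)<0$. Moreover,*

$$E\{S(\Gamma)\mid X_1,X_2\}=\frac{p}{1+\Gamma w}\big\{(A_1-\Gamma B_2)+\eta\,(A_2-\Gamma B_1)\big\},\qquad \eta=\frac{1+\Gamma w}{\Gamma+w}.\tag{3}$$

The design sensitivity is therefore $\tilde\Gamma=\sup\{\Gamma\ge1:m(\Gamma)>0\}$, taken to be 1 if the set is empty. The two terms in braces come from the two possible orderings of the outcomes. Their relative weight $\eta$ equals 1 when $\delta=0$ or $\Gamma=1$, and not otherwise. This unequal weighting drives our results, and it appears only when inexact matching and sensitivity analysis are combined.

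### 2.3 Existing results favor close matches

For uniform inference, Rosenbaum (2005) showed that less heterogeneous pair differences give greater insensitivity to bias. Zubizarreta, Paredes and Rosenbaum (2014) accordingly recommended pairing closely on predictors of the outcome. Rosenbaum (2013) calculated the design sensitivity of M-statistics in exact matches and showed that it can be raised by adding controls or by ignoring small differences. Those exact matches are our benchmarks.

Deliberate mismatching was proposed by Pimentel, Small and Rosenbaum (2016), who leave unadjusted a covariate that affects treatment and is assumed irrelevant to the outcome. The mechanism here is different. The covariate-adaptive test does adjust for the mismatched covariate, and Theorem 1(a) shows that a covariate irrelevant to the outcome then brings no gain.

## 3 Exact matching does not maximize design sensitivity

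In this section there is an additive effect $\tau>0$ and no hidden bias:

$$Y(z)=\mu(X)+\tau z+e,$$

with $e$ independent of $(X,Z)$. The difference $\varepsilon=e_1-e_2$ is symmetric, and we assume it has finite variance and a positive continuous density $f$. Let $\Delta=\mu(X_1)-\mu(X_2)$ be the prognostic discrepancy. A design matters only through the distribution of $(\delta,\Delta)$. Suprema over designs range over all such distributions with $E\Delta^2<\infty$.

### 3.1 M-statistics in pairs

Let $A(t)=E\psi_+(t+\varepsilon)$. The design sensitivity of the exact match is $\Gamma_0=A(\tau)/A(-\tau)>1$ (Rosenbaum 2013).

**Theorem 1.**

*(a) If $\Delta=0$ in every pair, then $\tilde\Gamma=\Gamma_0$ for every distribution of $\delta$.*

*(b) Suppose $A$ is differentiable at $\pm\tau$, and let $c=A'(-\tau)/A(-\tau)-A'(\tau)/A(\tau)$. Fix $\delta\ne0$. If all pairs have discrepancies $(\delta,\Delta)$, with $c\delta\Delta>0$ and $|\Delta|$ sufficiently small, then $\tilde\Gamma>\Gamma_0$.*

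*(c) If $\psi_+$ is log-concave, and $f$ is continuously differentiable and strictly log-concave, then $A$ is differentiable and $c>0$.*

The condition on $\psi$ in (c) holds for the difference in means, the sign test, Huber's scores and Rosenbaum's inner-trimmed scores. With normal errors, each of these does better when the unit more likely to be treated also has a slightly higher expected outcome under control. This is the direction of imbalance that would bias an unadjusted comparison upward.

### 3.2 The best pair design for the difference in means

Take $\psi(d)=d$, and define

$$G(s)=E(\varepsilon-s)_+,\qquad C_\Gamma(s)=s+(1+\Gamma)G(s).$$

Now $\Gamma_0=\Gamma_0(\tau)=1+\tau/G(\tau)$. The convex function $C_\Gamma$ is minimized at the upper $1/(1+\Gamma)$ quantile of $\varepsilon$. Its minimum is the mean of $\varepsilon$ beyond that quantile (Rockafellar and Uryasev 2000). Let $\Gamma^*$ be the unique solution of

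$$(1-1/\Gamma)\min_sC_\Gamma(s)=2\tau.\tag{4}$$

**Theorem 2.** *For the difference in means,*

$$E\{S(\Gamma)\mid\delta,\Delta\}=\frac{\Gamma w}{(1+\Gamma w)(\Gamma+w)}\Big[2\tau-\Big(1-\frac1\Gamma\Big)\big\{pC_\Gamma(\tau+\Delta)+qC_\Gamma(\tau-\Delta)\big\}\Big].\tag{5}$$

*Every design with $\delta=0$ has $\tilde\Gamma\le\Gamma_0$. The supremum of $\tilde\Gamma$ over all pair designs is $\Gamma^*$, and*

$$\Gamma_0(\tau)\le\Gamma^*\le\Gamma_0(2\tau).$$

*The first inequality is strict unless $P(\varepsilon>\tau)=1/(1+\Gamma_0)$.*

Thus mismatching is worth at most a doubling of the treatment effect. It is worth nothing only when the sign test and the difference in means have the same design sensitivity in the exact match.

Formula (5) also shows how the two scores should enter a matching distance. To second order in $(\delta,\Delta)$, the expression in braces exceeds its value at an exact match by a positive multiple of

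$$f(\tau)\Delta^2-\Big\{P(\varepsilon>\tau)-\frac1{1+\Gamma}\Big\}\delta\Delta .$$

There is no $\delta^2$ term, so this quadratic form is in general indefinite, unlike any Mahalanobis distance on the two scores.

### 3.3 Mismatched pairs can outperform any number of exact controls

Now allow sets with one treated unit and several controls, sampled as in Section 2.1. In each design the set sizes are bounded and the prognostic discrepancies are square integrable. Unit $i$ is treated with probability $p_i$ proportional to its propensity odds. The sensitivity analysis maximizes the p-value over assignment probabilities proportional to $p_iu_i$, with $1\le u_i\le\Gamma$. A set is exact if its units share both scores.

**Theorem 3.** *Let $e$ be standard normal, and use the difference in means. As $\tau\to\infty$, the supremum of $\log\tilde\Gamma$ over a class of designs is $a\tau^2+O(\tau)$, where $a$ is as follows.*

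| | Pairs | Sets of any size |
|---|---|---|
| Exact matching | $1/4$ | $1/2$ |
| Arbitrary discrepancies | $1$ | $1$ |

The main work is the upper bound in the last cell, which is uniform over set sizes, propensity scores and prognostic scores. The gains from extra controls and from mismatching do not compound.

## 4 Assessing how much of the gain hidden bias can produce

### 4.1 The propensity score does not determine the sensitivity model

Model (1) can be written as $\operatorname{logit}\pi(X,U)=\kappa(X)+U\log\Lambda$ with $0\le U\le1$. Pimentel and Huang identify $\kappa$ with $\operatorname{logit}\lambda$, and their bound is correct whenever these functions differ by a constant. Model (1), however, implies only that

$$0\le\operatorname{logit}\lambda(x)-\kappa(x)\le\log\Lambda.$$

The difference depends on the distribution of $U$ at $x$. It cancels in an exact match but need not cancel otherwise. Each unit's true odds are within a factor $\Lambda$ of its propensity odds, as in the comparison of sensitivity models by Zhao, Small and Bhattacharya (2019). So $\Gamma=\Lambda^2$ is always safe.

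The choice $\Gamma=\Lambda$ is not. Let $\lambda(X_1)=3/4$ and $\lambda(X_2)=1/4$ in every pair. Let $U$ be binary, with $Y(1)=Y(0)=U$. At $X_1$, let $U=1$ with probability $2/3$ among treated units and $1/3$ among controls. At $X_2$, let these probabilities be $1/2$ and $1/5$. The sharp null is true, and (1) holds with $\Lambda=4$. For the difference in means,

$$(A_1,B_1,A_2,B_2)=(8/15,\ 1/15,\ 1/3,\ 1/6),$$

and (3) has the sign of $154+59\Gamma-23\Gamma^2$. The analysis therefore rejects with probability tending to one for every $\Gamma\le4.17$.

### 4.2 A sharp calibration

For $\Gamma\ge\Lambda$, put $\bar\eta=(1+\Gamma e^{|\delta|})/(\Gamma+e^{|\delta|})$. Let $g(\Lambda,\delta)$ be the smallest $\Gamma\ge\Lambda$ such that

$$(\Gamma-\Lambda)(\bar\eta+v)\ \ge\ (\bar\eta\Lambda-v\Gamma)\,\frac{(\Lambda-1)(v-1)}{(\sqrt\Lambda+\sqrt v)^2}\qquad\text{for all }v\ge1.\tag{6}$$

Write $\bar g(\Lambda)=\sup_\delta g(\Lambda,\delta)$.

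**Theorem 4.** *Let $\Lambda>1$.*

*(a) Suppose $\psi$ is subadditive on $[0,\infty)$. Under the sharp null and model (1), $E\{S(\Gamma)\mid X_1,X_2\}\le0$ whenever $\Gamma\ge g(\Lambda,\delta)$.*

*(b) For every $\psi$, every $\delta$ and every $1\le\Gamma<g(\Lambda,\delta)$, there are a population satisfying the sharp null and (1), and a design with discrepancy $\delta$ in every pair, for which $\bar P_\Gamma\to0$ in probability.*

*(c) The function $g$ is nondecreasing in $\Lambda$ and $|\delta|$. For $\delta\ne0$,*

$$\Lambda<g(\Lambda,\delta)\le\Lambda\cosh(\delta/2),\qquad\lim_{\Lambda\to\infty}\frac{g(\Lambda,\delta)}{\Lambda}=\cosh(\delta/2).$$

*(d) We have $\bar g(\Lambda)\le\min\{\Lambda^2,\ \Lambda+(\Lambda-1)^3/16\}$, and*

$$\lim_{\Lambda\downarrow1}\frac{\bar g(\Lambda)-\Lambda}{(\Lambda-1)^3}=\frac1{32},\qquad\lim_{\Lambda\to\infty}\frac{\bar g(\Lambda)}{\Lambda^2}=\frac{5\sqrt5-11}{2}\approx0.090.$$

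Part (a) covers the difference in means, the sign test and Huber's scores. It places no restriction on how the outcome distribution varies with $X$, so it also covers residuals from any fixed regression function. For these statistics, $g(\Lambda,\delta_0)$ is exactly the supremum of the design sensitivities that bias $\Lambda$ can produce, with no treatment effect, in designs satisfying the caliper $|\delta|\le\delta_0$.

By (b) and (c), every nonzero propensity score discrepancy invalidates the uncorrected analysis under (1), for every M-statistic. By (d), the correction needed for subadditive scores is only of third order for small biases, however poor the match. For large biases it is of the same order as the crude choice $\Lambda^2$, unless a caliper is imposed.

## 5 Comparing designs after calibration

Theorem 4 suggests two repairs. The first uses $g(\Lambda,\delta_k)$ in place of $\Gamma$ in pair $k$. The second reweights the two orderings of the outcomes so that $\eta=1$. If $p_k^*$ is the covariate-adaptive probability of the observed assignment in pair $k$, the reweighted score is

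$$S_k^\circ=(1-p_k^*)\{\psi_+(D_k)-\Lambda\psi_-(D_k)\}.$$

This is a weighted form of the score used in the studentized and tilted analyses of Fogarty (2020, 2025).

**Corollary 1.** *Under the conditions of Theorem 4(a), the one-sided t-test for a positive mean, applied either to the $S_k\{g(\Lambda,\delta_k)\}$ or to the $S_k^\circ$, has asymptotic rejection probability at most its nominal level.*

The second repair gives up the gain of Theorem 2. For the difference in means under an additive effect, its conditional mean is

$$pq\,[2\tau-(\Lambda-1)\{G(\tau+\Delta)+G(\tau-\Delta)\}],$$

which is nonpositive at $\Lambda=\Gamma_0$ by convexity. For the first repair the answer depends on the outcome distribution. Define the calibrated design sensitivity by $\tilde\Lambda=\sup\{\Lambda\ge1:ES(g(\Lambda,\delta))>0\}$.

**Corollary 2.** *Use the difference in means, and suppose there is no hidden bias.*

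*(a) Suppose treatment multiplies the conditional odds of $\{Y>y\}$ given $X$ by a constant $\theta>1$ for all $y$. Then $\tilde\Lambda\le\theta$ in every pair design, with equality when $X_1=X_2$.*

*(b) Under an additive effect, the supremum of $\tilde\Lambda$ over pair designs is at least $\sqrt{\Gamma^*}$. With standard normal errors its logarithm is at least $\tau^2/2-O(\tau)$, compared with $\tau^2/4+O(\tau)$ for exact pairs.*

Part (a) includes binary outcomes with a constant odds ratio and additive effects with logistic errors. In these models exact matching is optimal once the analysis is calibrated. With normal errors and large effects it is not.

## 6 Numerical illustrations

The values below are evaluations of (4)–(6). For $\Lambda=2,3,5,10$, the calibrated parameters $\bar g(\Lambda)$ are $2.02$, $3.13$, $5.72$ and $14.8$. The crude bound would require $4$, $9$, $25$ and $100$.

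The next table takes $\varepsilon$ to be standard normal. As $|\delta|\to\infty$, the best mismatch beats the exact match after calibration when $\Gamma^*>\bar g(\Gamma_0)$.

| $\tau$ | Exact pairs, $\Gamma_0$ | Best pairs, $\Gamma^*$ | $\bar g(\Gamma_0)$ |
|---|---|---|---|
| 0.5 | 3.53 | 3.72 | 3.76 |
| 1.0 | 13.0 | 20.9 | 22.2 |
| 1.5 | 52.2 | 292 | 265 |

Finite discrepancies also raise the uncorrected threshold. At $\tau=1$, propensity scores of $3/4$ and $1/4$ with $\Delta=0.35$ give $\tilde\Gamma=15.4$.

At the thresholds in the catheterization study, which are at most 1.26, the correction in Theorem 4(d) is below 0.002. Miscalibration of this kind therefore cannot explain the contrast that prompted our question.

## 7 Discussion

Under covariate-adaptive inference, closeness of the match and reported insensitivity to bias are different objectives. An investigator who selects among matches by the reported threshold may be rewarded for imbalance. Thresholds from matches of different quality should be calibrated before they are compared.

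Other work on sensitivity analysis after inexact matching has different aims. Heng, Shen and Wang (2023) use the observed imbalance to tighten Rosenbaum's bounds. Li (2024) permutes outcomes instead of treatments, under a model whose parameter has a different meaning. Two of our quantities are familiar from weighting methods. The left side of (4) has the form of the sharp bound on a mean in the marginal sensitivity model (Dorn and Guo 2023). The expectiles in Section A.4 give bounds on conditional means under (1) (Yadlowsky et al. 2022).

Three questions remain. First, design sensitivity ignores sample size. The leading factor in (5) vanishes as $|\delta|\to\infty$, so designs near the supremum need many pairs, and a given population may not supply the required discrepancies. Second, we have not found the sharp calibration for multiple controls or for scores that are not subadditive, although $\Lambda^2$ remains valid. Third, optimal bipartite matching introduces $Z$-dependence, which our sampling model excludes. It would be useful to know the design sensitivity of the match-adaptive test of Pimentel and Yu (2024), which accounts for it.

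## A Appendix

### A.1 Proof of Lemma 1

Each $b_k$ is continuous and strictly increasing in $\Gamma$, and $|S_k|\le|\psi(D_k)|$. This gives the first claim.

The quantity $\bar P_\Gamma$ is the conditional probability that $\sum_k|\psi(D_k)|(I_k-b_k)\ge\sum_kS_k$. The left side has conditional mean zero and conditional variance $O_p(K)$. The right side is $Km(\Gamma)+o_p(K)$. Chebyshev's inequality gives both limits.

Finally, $S=(1-b)\psi_+(D)-b\psi_-(D)$. Conditioning on the identity of the treated unit gives

$$E(S\mid X_1,X_2)=p\Big\{\frac{A_1}{1+\Gamma w}-\frac{\Gamma B_1}{\Gamma+w}\Big\}+q\Big\{\frac{wA_2}{\Gamma+w}-\frac{\Gamma wB_2}{1+\Gamma w}\Big\}.$$

Since $qw=p$, this is (3). ∎

### A.2 Proof of Theorem 1

The difference $D$ is $\tau+\Delta+\varepsilon$ if unit 1 is treated and $\tau-\Delta-\varepsilon$ otherwise. By symmetry of $\varepsilon$,

$$A_1=A(\tau+\Delta),\quad B_1=A(-\tau-\Delta),\quad A_2=A(\tau-\Delta),\quad B_2=A(\Delta-\tau).$$

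The expression in braces in (3) is thus $H(\Delta)+\eta H(-\Delta)$, where $H(s)=A(s+\tau)-\Gamma A(s-\tau)$.

(a) At $\Delta=0$ this has the sign of $\Gamma_0-\Gamma$ for every $\delta$.

(b) At $\Gamma=\Gamma_0$ it vanishes at $\Delta=0$, with derivative $(1-\eta)H'(0)=(\eta-1)cA(\tau)$ in $\Delta$. The factor $\eta-1=(\Gamma_0-1)(w-1)/(\Gamma_0+w)$ has the sign of $\delta$. So $m(\Gamma_0)>0$ for the stated $\Delta$, and Lemma 1 applies.

(c) The density $f$ is unimodal with exponentially bounded tails, so we may differentiate $A(t)=\int\psi_+(y)f(y-t)\,dy$ under the integral. This shows that $A'(t)/A(t)$ is the mean of the strictly increasing function $-f'/f$ under the density proportional to $\psi_+(x+t)f(x)$.

By log-concavity, $\psi_+(x-\tau)/\psi_+(x+\tau)$ is nondecreasing where its denominator is positive. It is not constant, since it is zero on an interval and positive further to the right. The distribution with $t=-\tau$ is therefore stochastically larger than, and different from, the one with $t=\tau$. Hence $c>0$. ∎

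### A.3 Proof of Theorem 2

Write $G_\pm=G(\tau\pm\Delta)$. Then $B_1=G_+$, $B_2=G_-$, $A_1=\tau+\Delta+G_+$ and $A_2=\tau-\Delta+G_-$. Multiplying the expression in braces in (3) by $\Gamma+w$ gives

$$(1+\Gamma)(1+w)\tau-(\Gamma-1)(w-1)\Delta-(\Gamma^2-1)(wG_++G_-).$$

This equals $(1+w)[2\Gamma\tau-(\Gamma-1)\{pC_\Gamma(\tau+\Delta)+qC_\Gamma(\tau-\Delta)\}]$, which proves (5). In particular,

$$2\tau=(1-1/\Gamma_0)C_{\Gamma_0}(\tau).\tag{7}$$

When $p=q$, convexity of $C_{\Gamma_0}$ shows that (5) is nonpositive at $\Gamma_0$.

The left side of (4) increases continuously and strictly from 0 to $\infty$. At $\Gamma^*$, expression (5) is nonpositive for all $(\delta,\Delta)$, so $\tilde\Gamma\le\Gamma^*$ in every design. For $\Gamma<\Gamma^*$, choose $\Delta$ so that $\tau+\Delta$ minimizes $C_\Gamma$. Then (5) is positive for large $\delta$. The supremum is therefore $\Gamma^*$.

By (7), $\Gamma^*\ge\Gamma_0$, with equality exactly when $C'_{\Gamma_0}(\tau)=1-(1+\Gamma_0)P(\varepsilon>\tau)$ is zero.

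For the upper bound, let $\Gamma=\Gamma_0(2\tau)$, let $u=1+(\Gamma-1)1\{\varepsilon>2\tau\}$, and put $\ell=u/Eu$. Then $1/\Gamma\le\ell\le\Gamma$. Also $E\{u(\varepsilon-2\tau)\}=(\Gamma-1)G(2\tau)-2\tau=0$, so $E(\ell\varepsilon)=2\tau$. For every $s$,

$$2\tau=E\{(\ell-1/\Gamma)\varepsilon\}\le(1-1/\Gamma)s+(\Gamma-1/\Gamma)G(s)=(1-1/\Gamma)C_\Gamma(s).$$

Hence $\Gamma^*\le\Gamma_0(2\tau)$. ∎

### A.4 Proof of Theorem 3

For a set with outcomes $y=(y_1,\dots,y_n)$, define

$$t(y)=\max_{u\in[1,\Gamma]^n}\frac{\sum_ip_iu_iy_i}{\sum_ip_iu_i},\qquad R_i(y)=y_i-t(y).$$

If $J$ is the treated unit, the contribution of the set to the statistic, minus its largest null mean, is $nR_J/(n-1)$. The null variance of the contribution is at most four times the squared range of $y$, for every $u$. The argument for Lemma 1 thus applies with $m(\Gamma)=E\{nR_J/(n-1)\}$. It suffices to study the sign of $ER_J$ in a set with fixed covariates.

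The function $t$ is convex, nondecreasing in each coordinate, 1-Lipschitz in Euclidean norm, and at least $\sum_ip_iy_i$. Since $\max_u\sum_ip_iu_i(y_i-t)=0$, it is the expectile characterized by

$$\Gamma\sum_ip_i(R_i)_+=\sum_ip_i(R_i)_-.\tag{8}$$

As a function of $y_i$, $R_i$ is concave, nondecreasing and 1-Lipschitz. It vanishes at the expectile of the other coordinates.

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and put $\Psi(x)=E(e-x)_+$. For $x\ge0$ we have $\Psi(x)\le\bar\Phi(x)$, and both have logarithm $-x^2/2+O(1+x)$. Set

$$\alpha=\Psi(1)/\Psi(\tau+1),\qquad\beta=1/\Psi(\tau).$$

**Lemma 2.** *Let $R:\mathbb R\to\mathbb R$ be concave, nondecreasing and 1-Lipschitz, with a zero $s$. Let $P,M$ be the means of the positive and negative parts of $R(e)$, and let $P^\tau,M^\tau$ be those of $R(e+\tau)$. Then*

$$P^\tau\le\alpha P+M^\tau/2,\qquad M\le\beta M^\tau+1.$$

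*Proof.* We have $P=\int_s^\infty R'(y)\bar\Phi(y)\,dy$ and $P^\tau=\int_s^\infty R'(y)\bar\Phi(y-\tau)\,dy$. The function $R'$ is nonincreasing and $\bar\Phi(y-\tau)/\bar\Phi(y)$ is increasing. Chebyshev's association inequality gives $P^\tau\le P\,\Psi(s-\tau)/\Psi(s)$. The last ratio increases in $s$, so $P^\tau\le\alpha P$ if $s\le\tau+1$.

If $s>\tau+1$, take a supporting line $R(y)\le a(y-s)$ with $a\ge0$. Then $P^\tau\le a\Psi(1)\le a/2$ and $M^\tau\ge a$. This proves the first inequality.

For the second, $M=\int_{-\infty}^sR'(y)\Phi(y)\,dy$, and $M^\tau$ is the same integral with $\Phi(y-\tau)$. The region $y<0$ contributes at most $\Psi(0)<1$ to $M$. For $y\ge0$, $\Phi(y)\le1\le\beta\Phi(y-\tau)$. ∎

**Pairs.** Here $\varepsilon$ has variance 2, so $\log\Gamma_0=\tau^2/4+O(\tau)$. Taking $s=2\tau-1$ in (4) gives $1+\Gamma^*\ge1/G(2\tau-1)$. Thus $\log\Gamma^*\ge\tau^2-O(\tau)$.

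**Upper bound for arbitrary sets.** Label the units so that $p_1$ is largest, and write $\mu_i=\mu(X_i)$. Let

$$\tilde Y=(\mu_1,\ \mu_2+e_2,\dots,\mu_n+e_n).$$

Let $P_j,M_j$ be the means of the positive and negative parts of $R_j(\tilde Y)$. For $j\ge2$, define $P_j^\tau,M_j^\tau$ in the same way after adding $\tau$ to coordinate $j$. Define $P_1^\tau,M_1^\tau$ after adding $e_1+\tau$ to coordinate 1. For $j\ge2$, $R_j$ is concave in $y_1$, so omitting $e_1$ can only increase its mean. Hence

$$ER_J\le\sum_jp_jP_j^\tau-W,\qquad W=\sum_jp_jM_j^\tau.\tag{9}$$

We first bound $W$ from below. Put $d_j=(\mu_j-\sum_ip_i\mu_i)/(1-p_j)$. The bound $t(y)\ge\sum_ip_iy_i$ and Jensen's inequality over the other units' errors give $M_j^\tau\ge(1-p_j)\Psi(\tau+d_j)$. Since $\sum_jp_j(1-p_j)d_j=0$ and $\Psi$ is convex,

$$W\ge\Psi(\tau)\sum_jp_j(1-p_j)\ge(1-p_1)/\beta>0.\tag{10}$$

Apply Lemma 2 to each coordinate $j\ge2$, conditionally on the others. With (10), it gives $\sum_{j\ge2}p_jM_j\le2\beta W$. Restricting to the event $e_1\le-\tau$ gives $M_1^\tau\ge\bar\Phi(\tau)M_1$, so $p_1M_1\le\beta W$. Identity (8) at $\tilde Y$ now yields $\Gamma\sum_{j\ge2}p_jP_j\le3\beta W$. By Lemma 2 again,

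$$\sum_{j\ge2}p_jP_j^\tau\le\frac{3\alpha\beta W}{\Gamma}+\frac W2.$$

It remains to treat unit 1. Identity (8) implies $\Gamma p_1(R_1)_+\le\sum_{j\ge2}p_j(R_j)_-$ at every $y$. Adding $e_1+\tau$ to the first coordinate raises each $(R_j)_-$ by at most $(e_1+\tau)_+$. Therefore

$$\Gamma p_1P_1^\tau\le2\beta W+(1-p_1)(\tau+1)\le(\tau+3)\beta W.$$

Substitution in (9) shows that $ER_J<0$ whenever $\Gamma>2\beta(3\alpha+\tau+3)$. This threshold does not depend on the set, and its logarithm is $\tau^2+O(\tau)$. The second row of the table follows.

**Exact sets.** Suppose there are $N$ controls with outcomes $e_1,\dots,e_N$, and the treated outcome is $Y_J=\tau+e_0$. As $N\to\infty$, (8) and the law of large numbers show that $t$ converges almost surely to the root $t_\infty$ of $t=(\Gamma-1)\Psi(t)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(t)\le1$, so the means converge too. If $\Gamma<1+\tau/\Psi(\tau)$, then $t_\infty<\tau$ and $ER_J>0$ for large $N$. This proves the lower bound $\tau^2/2-O(\tau)$.

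For the upper bound, let $s$ be the expectile of the controls alone, and assume $\Gamma\bar\Phi(\tau+8)\ge2(\tau+32)$. We claim that

$$Es\ge z-6\qquad\text{if }0\le z\le\tau+8\text{ and }N\bar\Phi(z)\ge1/2.\tag{11}$$

By the Paley–Zygmund inequality, at least $N\bar\Phi(z)/2$ controls exceed $z$ with probability at least $1/12$. By Markov's inequality, $\sum_{i=1}^N(e_i)_-\le24N$ with probability at least $23/24$. When both events occur,

$$\Gamma\sum_{i=1}^N(e_i-z+1)_+\ge N(z+24)\ge\sum_{i=1}^N(z-1-e_i)_+,$$

so $s\ge z-1$. Thus $P(s\ge z-1)\ge1/24$. Since $\operatorname{Var}(s)\le1$, Chebyshev's inequality gives (11).

Put $V=Y_J-s$. In the definition of $t$, give the treated unit weight 1 and give the controls the weights attaining $s$. This shows that $R_J\le aV$ for some $a\in[1/2,1]$. There are two cases.

If $N\bar\Phi(\tau+8)\ge1/2$, then $EV\le-2$ by (11), and $\operatorname{Var}(V)\le2$. Hence

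$$ER_J\le E(V_+-V_-/2)=(EV+EV_+)/2\le(-2+\sqrt2)/2<0.$$

Otherwise choose $z\in[0,\tau+8]$ with $\bar\Phi(z)=1/(2N)$. Jensen's inequality and (11) give $E(R_J)_-\ge\Psi(\tau-z+6)/2$. By (8), $\Gamma(R_J)_+\le\sum_{i=1}^N(Y_J-e_i)_+$, so $E(R_J)_+\le N(\tau+1)/\Gamma$. Therefore $ER_J<0$ if

$$\Gamma>\frac{\tau+1}{\bar\Phi(z)\,\Psi(\tau-z+6)}.$$

The logarithm of the right side is at most $z^2/2+(\tau-z)^2/2+O(\tau)\le\tau^2/2+O(\tau)$, uniformly in $z$. Our initial assumption on $\Gamma$ has the same order. This completes the first row. ∎

### A.5 Proof of Theorem 4

**A mixture representation.** Let $Q_i^z$ be the distribution of $Y$ given $X=X_i$ and $Z=z$. Under the sharp null, Bayes' rule shows that $dQ_i^1/dQ_i^0$ is proportional to a conditional mean of $\operatorname{odds}\{\pi(X_i,U)\}$. By (1), it is proportional to $1+(\Lambda-1)\omega_i(y)$ for some function $0\le\omega_i\le1$. Set $r_i=\int\omega_i\,dQ_i^0$ and $c_i=1+(\Lambda-1)r_i$. Normalizing $\omega_iQ_i^0$ and $(1-\omega_i)Q_i^0$ gives distributions $F_{i1},F_{i0}$ with

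$$Q_i^0=r_iF_{i1}+(1-r_i)F_{i0},\qquad Q_i^1=\{\Lambda r_iF_{i1}+(1-r_i)F_{i0}\}/c_i.$$

Label the units so that $r_1\ge r_2$. Then $c_2\le c_1\le\Lambda c_2$, and $\eta\le\bar\eta$ under either labeling. Take independent $Y_{ia}\sim F_{ia}$, and write $r_{i1}=r_i$ and $r_{i0}=1-r_i$. The expression in braces in (3), multiplied by $c_1c_2$, is

$$\sum_{a,b\in\{0,1\}}r_{1a}r_{2b}\Big[(\Lambda^ac_2-\Gamma\Lambda^bc_1)E\psi_+(Y_{1a}-Y_{2b})+\eta(\Lambda^bc_1-\Gamma\Lambda^ac_2)E\psi_+(Y_{2b}-Y_{1a})\Big].\tag{12}$$

**Two-valued outcomes.** Choose $y_0$ with $\psi(y_0)>0$, and let $Y_{ia}=ay_0$. Any $r_1,r_2\in(0,1)$ and any propensity scores can occur under the sharp null and (1): take $Y=y_0U$, where $U$ is binary with odds $\Lambda^z\operatorname{odds}(r_i)$ given $X=X_i$ and $Z=z$. In this case (12) is nonpositive exactly when

$$\eta(1-r_1)r_2(\Lambda c_1-\Gamma c_2)\le r_1(1-r_2)(\Gamma c_1-\Lambda c_2).\tag{13}$$

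Put $o=\operatorname{odds}(r_2)$, $v=\operatorname{odds}(r_1)/o\ge1$ and $\rho=c_1/c_2$. Then (13) becomes

$$\eta(\Lambda\rho-\Gamma)\le v(\Gamma\rho-\Lambda),\quad\text{that is,}\quad(\Gamma-\Lambda)(\eta+v)\ge(\eta\Lambda-v\Gamma)(\rho-1).\tag{14}$$

Direct calculation gives

$$\rho-1=\frac{(\Lambda-1)(v-1)\,o}{(1+vo)(1+\Lambda o)}\le\frac{(\Lambda-1)(v-1)}{(\sqrt\Lambda+\sqrt v)^2}=:\rho_v-1,$$

with equality at $o=(\Lambda v)^{-1/2}$. Note that $1\le\rho_v\le\min(\Lambda,v)$.

Let $\Gamma\ge\Lambda$. The right side of (13) is then nonnegative, so (13) is preserved when $\eta$ decreases. The second form of (14) is automatic when $\eta\Lambda\le v\Gamma$, and otherwise is hardest to satisfy at $\rho=\rho_v$. Thus (6) holds exactly when (3) is nonpositive in all these two-valued models with discrepancy $\pm\delta$.

By Lemma 1, the values of $\Gamma\ge\Lambda$ with this property form a closed half-line. It contains $\Lambda^2$, because $\rho\le\Lambda$. So $g$ is well defined, is at most $\Lambda^2$, and is nondecreasing in $|\delta|$. This also proves (b) for $\Lambda\le\Gamma<g$. For $\Gamma<\Lambda$, take $r_1=r_2$.

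**Part (a).** Let $\Gamma\ge g(\Lambda,\delta)$. Since $c_2\le c_1\le\Gamma c_2$, only one of the eight coefficients in (12) can be positive. It multiplies $E\psi_+(Y_{21}-Y_{10})$ and equals $\eta h$, where

$$h=(1-r_1)r_2(\Lambda c_1-\Gamma c_2)\le\Lambda(\Lambda-1)(1-r_1)r_2(r_1-r_2).$$

We may assume $h>0$, so that $0<r_2\le r_1<1$. The function $\psi_+$ is subadditive on $\mathbb R$, and hence

$$\psi_+(Y_{21}-Y_{10})\le\psi_+(Y_{21}-Y_{11})+\psi_+(Y_{11}-Y_{20})+\psi_+(Y_{20}-Y_{10}).$$

The three terms on the right appear in (12) with nonpositive coefficients, whose absolute values are

$$\eta\Lambda r_1r_2(\Gamma c_2-c_1),\qquad r_1(1-r_2)(\Gamma c_1-\Lambda c_2),\qquad\eta(1-r_1)(1-r_2)(\Gamma c_2-c_1).$$

It suffices to show that each is at least $\eta h$. For the second, this is (13). For the other two, use

$$\Gamma c_2-c_1\ge\Lambda c_2-c_1=(\Lambda-1)\{(1-r_1)+\Lambda r_2\}.$$

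Keeping only $1-r_1$ and using $r_1\ge r_1-r_2$ handles the first. Keeping only $\Lambda r_2$ and using $1-r_2\ge r_1-r_2$ handles the third. So (12) is nonpositive.

**Part (c).** Monotonicity in $\Lambda$ follows from (a) and (b), because the models (1) are nested. If $\delta\ne0$, then (6) fails at $\Gamma=\Lambda$ for $1<v<\bar\eta$, so $g>\Lambda$.

By (14), condition (6) says that

$$\frac\Gamma\Lambda\ge\frac{v+\bar\eta\rho_v}{\bar\eta+v\rho_v}\qquad\text{for all }v\ge1.$$

The right side is at most 1 if $v\ge\bar\eta$. If $v<\bar\eta$, it increases in $\rho_v$. Since $\rho_v\le v$ and $\bar\eta\le e^{|\delta|}$, it is at most

$$\frac{v(1+\bar\eta)}{\bar\eta+v^2}\le\frac{1+\bar\eta}{2\sqrt{\bar\eta}}\le\cosh(\delta/2).$$

For the limit, take $\Gamma=g$ and $v=e^{|\delta|/2}$. As $\Lambda\to\infty$, we have $\bar\eta\to e^{|\delta|}$ and $\rho_v\to v$, so the right side tends to $\cosh(\delta/2)$.

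**Part (d).** As $|\delta|\to\infty$, $\bar\eta$ increases to $\Gamma$. So (6) holds for all $\delta$ exactly when

$$(\Gamma-\Lambda)(\Gamma+v)\ge\Gamma(\Lambda-v)(\rho_v-1)\qquad\text{for }1\le v\le\Lambda.$$

Solving this quadratic inequality gives

$$\bar g(\Lambda)=\max_{1\le v\le\Lambda}\ \tfrac12\Big\{\rho_v(\Lambda-v)+\sqrt{\rho_v^2(\Lambda-v)^2+4\Lambda v}\Big\}.\tag{15}$$

The root $\Gamma$ corresponding to $v$ satisfies

$$\Gamma-\Lambda=\frac{\Gamma}{\Gamma+v}\cdot\frac{(\Lambda-1)(v-1)(\Lambda-v)}{(\sqrt\Lambda+\sqrt v)^2}.$$

The maximum of $(v-1)(\Lambda-v)$ is $(\Lambda-1)^2/4$, which gives the bound $(\Lambda-1)^3/16$. As $\Lambda\downarrow1$, uniformly in $v$, we have $\Gamma/(\Gamma+v)\to1/2$ and $(\sqrt\Lambda+\sqrt v)^2\to4$. This gives the limit $1/32$.

For large $\Lambda$, put $v=\Lambda x^2$. Then $\rho_v/\Lambda=(x+1/\Lambda)^2/(1+x)^2$, and the expression maximized in (15) is $\rho_v(\Lambda-v)+O(\Lambda)$ uniformly in $v$. Hence

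$$\frac{\bar g(\Lambda)}{\Lambda^2}\to\max_{0\le x\le1}\frac{x^2(1-x)}{1+x}.$$

The maximum is attained at $x=(\sqrt5-1)/2$ and equals $(5\sqrt5-11)/2$. ∎

### A.6 Proofs of the corollaries

For Corollary 1, the first score has nonpositive mean by Theorem 4(a). The second has conditional mean $pq\{(A_1-\Lambda B_2)+(A_2-\Lambda B_1)\}$. This is a positive multiple of (12) with $\eta=1$ and $\Gamma=\Lambda$. Inequality (14) holds for these values, so the proof of Theorem 4(a) applies. In both cases the scores are independent and identically distributed with finite variance, and the central limit theorem gives the result.

For Corollary 2(a), use the identity $(a-b)_+=\int1\{a>y\ge b\}\,dy$. It expresses (3) as the integral over $y$ of the same formula for the binary outcome $1\{Y>y\}$. Each such outcome has the same observed distribution as a model with no effect and hidden bias $\theta$. By Theorem 4, the integrand is nonpositive at $\Gamma=g(\Lambda,\delta)$ for all $\Lambda\ge\theta$. When $X_1=X_2$, we have $g(\Lambda,0)=\Lambda$, and the integrand has the sign of $\theta-\Lambda$ wherever the binary outcome is nondegenerate.

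For Corollary 2(b), the bound $g(\Lambda,\delta)\le\Lambda^2$ gives $\tilde\Lambda\ge\tilde\Gamma^{1/2}$ in every pair design. Now apply Theorems 2 and 3. ∎
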